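# Doubly Exponential Worst-Case Complexity of the Liu–Zhang Two-Step Newton Method for Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothing Newton method of Liu and Zhang for weighted complementarity problems obtains local cubic convergence by using each Jacobian twice. We determine the global price of the second step. We consider strictly feasible monotone linear problems with integer input of binary length $L$, with fixed algorithmic parameters and exact arithmetic. The method always reaches the prescribed residual within $2^{2^{O(L)}}$ iterations. If its acceptance parameter satisfies $c>2/5$, as the published value $0.8$ does, it can need $2^{2^{\Omega(L)}}$ iterations, even with three complementary pairs and a unique, nonsingular, strictly complementary solution. For every $c\in(0,1)$, larger examples need $2^{2^{\Omega(\sqrt L)}}$ iterations. If the second step is deleted and nothing else is changed, $2^{L^{O(1)}}$ iterations suffice on the whole class. Reusing the Jacobian therefore raises the worst case of this method from exponential to doubly exponential.

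**Keywords:** weighted complementarity problem; two-step smoothing Newton method; derivative-free line search; iteration complexity; lower bound

**MSC:** 65K05; 90C33; 90C60

## 1. Introduction

The linear weighted complementarity problem (WLCP) asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ such that

$$x\ge0,\quad s\ge0,\quad G(x,s,y):=A_1x+A_2s+A_3y-b=0,\quad xs=w. \tag{1}$$

Here $G$ takes values in $\mathbb R^{n+m}$, the weight $w\ge0$ is given, and products of vectors are componentwise.

Potra [1] introduced this problem and solved the monotone case by interior-point methods. Smoothing Newton methods were developed in [2,3]. Tang, Zhou and Zhang [4] and Liu and Zhang [5] obtained local cubic convergence by adding a step that reuses Jacobian information. The method of [5] reduces the smoothing parameter superlinearly at every full step, whatever the residual, and uses a line search of Li–Fukushima type [6]. In the experiments of [5] it takes fewer iterations than the method of [2], but no iteration bound is given.

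Other smoothing methods do have such bounds. Burke and Xu [7] gave bounds in terms of condition numbers, and Hotta, Inaba and Yoshise [8] gave one that is polynomial in the inverse tolerance. Dai et al. [9] recently obtained polynomial complexity for a path-following smoothing method for symmetric cone programming.

In the other direction, Dussault, Frappier and Gilbert [10] proved a lower bound linear in the dimension for a damped Newton-min method. Allamigeon et al. [11] showed that log-barrier methods can need a number of steps exponential in the dimension, on inputs of exponential length. Wächter and Biegler [12] showed how line-search Newton methods can jam on a small nonconvex problem. We know of no earlier lower bound that is doubly exponential in the input length for a Newton-type method on monotone linear problems.

This paper shows how far the global theory of [5] can be strengthened. For strictly feasible monotone WLCPs with integer input of length $L$, and with fixed parameters, we prove the following.

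- The method of [5] stops within $2^{2^{O(L)}}$ iterations. Boundedness of the iterates is not assumed.
- This bound is attained, up to the constant in $O(L)$, when $c>2/5$. The example is the optimality system of
$$\max\{T\ln x_1:\ x_1+x_2+x_3=T,\ x\ge0\},\qquad T=10^{N+1}.$$
With the parameters of [5], an explicit starting point and large $N$, the residual exceeds $1$ for the first $10^{2^N}$ iterations.
- For every $c\in(0,1)$, there are instances that need $2^{2^{\Omega(\sqrt L)}}$ iterations.
- Without its second step, the same algorithm stops within $2^{L^{O(1)}}$ iterations.

Section 2 fixes the assumptions and notation. Section 3 recalls the algorithm and analyzes its line search. Section 4 proves the upper bounds, Section 5 gives the examples, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal N=\{(d_x,d_s):A_1d_x+A_2d_s\in\operatorname{range}A_3\}$. The following assumptions are in force throughout. The first is the linear case of Assumption 1 in [5].

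**Assumption 1.** *The matrix $A_3$ has full column rank, and $\langle d_x,d_s\rangle\ge0$ on $\mathcal N$.*

**Assumption 2.** *The equation $G=0$ has a solution with $x>0$ and $s>0$.*

For $z=(\varepsilon,x,s,y)$, define componentwise

$$r=\sqrt{x^2+s^2+2w+2\varepsilon},\qquad \theta=r-x-s,\qquad u=x+\theta=r-s,\qquad v=s+\theta=r-x.$$

As in [5], problem (1) is equivalent to $M(z):=(\varepsilon,\theta,G)=0$. Put $R=\max_i\{1,u_i,v_i\}$. Shifts of this kind are standard for non-interior methods [8,13].

**Lemma 1.** *For $\varepsilon>0$,*

$$uv=w+\varepsilon+\theta^2/2,\qquad vx+us=2w+2\varepsilon-r\theta. \tag{2}$$

*Moreover, $\varepsilon/r_i\le u_i,v_i\le2r_i$, $|\theta_i|\le3r_i$ and $r_i\le4R$. Every $d\in\mathcal N$ satisfies*

$$\frac{\varepsilon}{R^2}\|d\|^2\le\sum_i\Big(\frac{v_i}{u_i}d_{x,i}^2+\frac{u_i}{v_i}d_{s,i}^2\Big)\le\sum_i\frac{(v_id_{x,i}+u_id_{s,i})^2}{u_iv_i}. \tag{3}$$

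**Proof of Lemma 1.** The identities follow by expansion. The scalar bounds follow from $|x|,|s|<r$, $v=(r^2-x^2)/(r+x)$, its counterpart for $u$, $r=u+v-\theta$ and $\theta^2\le2uv$. The first inequality in (3) uses $uv\ge\varepsilon$. The two sides of the second differ by $2\langle d_x,d_s\rangle\ge0$. □

In particular, $M'(z)$ is nonsingular for $\varepsilon>0$.

An *input* consists of integer data $A_1,A_2,A_3,b,w$, an integer starting point $(x^0,s^0,y^0)$ and a tolerance $\delta\in(0,1]$. Its length $L$ is $\lceil\log_2(1/\delta)\rceil$ plus the sum of $1+\lceil\log_2(1+|a|)\rceil$ over all entries $a$.

We use three standard consequences of Cramer's rule and Hadamard's inequality [14, Chapters 3 and 10].

**(F1)** Consider the system $A_1x+A_2s+A_3y=g$ together with bounds or equations on single coordinates. If it is consistent and all its right-hand sides have absolute value at most $H$, it has a solution of norm at most $2^{O(L)}H$.

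**(F2)** The equation $G=0$ has a rational solution with common denominator at most $2^{O(L)}$. Every subspace of $\mathcal N$ obtained by setting some coordinates to zero is spanned by integer vectors of norm at most $2^{O(L)}$.

**(F3)** Let $\tau$ be the largest number $t\le1$ for which $G=0$ has a solution with all $x_i,s_i\ge t$. Then $\tau\ge2^{-O(L)}$.

By (F1), we may fix a point $(x^\circ,s^\circ,y^\circ)$ of norm at most $2^{O(L)}$ that attains $\tau$. Also by (F1), the $y$-part of a vector in $\ker G'$ has norm at most $2^{O(L)}$ times that of its $(x,s)$-part.

## 3. The Two-Step Newton Method

**Algorithm 1** (Liu and Zhang [5]).

**Initial Step.** Fix $\varepsilon_0,\gamma,\eta,c,l\in(0,1)$, $\varrho\in[1,2]$, and numbers $\xi_k\ge0$ with $\sum_k\xi_k\le\xi<\infty$. Let $z^0=(\varepsilon_0,x^0,s^0,y^0)$ and $k=0$.

**Step 1.** Stop if $\|M(z^k)\|\le\delta$. Otherwise put $\zeta_k=\min\{\gamma,\varepsilon_k^\varrho\}$ and $\mu_k=(\varepsilon_k,0,0,0)$. Solve
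$$M'(z^k)\Delta_1z^k=-M(z^k)+\zeta_k\mu_k,$$
and put $\bar z^k=z^k+\Delta_1z^k$.

**Step 2.** Solve $M'(z^k)\Delta_2z^k=-M(\bar z^k)+\zeta_k\mu_k$.

**Step 3.** If $\|M(\bar z^k+\Delta_2z^k)\|\le c\|M(z^k)\|$, take $\beta_k=1$ and skip Step 4.

**Step 4.** With $D_k^2=\|\Delta_1z^k\|^2+\|\Delta_2z^k\|^2+\|M(z^k)\|^2$, let $\beta_k$ be the largest $\beta\in\{1,l,l^2,\dots\}$ such that

$$\|M(z^k+\beta\Delta_1z^k+\beta^2\Delta_2z^k)\|^2\le(1+\xi_k)\|M(z^k)\|^2-\eta\beta^2D_k^2. \tag{4}$$

**Step 5.** Put $z^{k+1}=z^k+\beta_k\Delta_1z^k+\beta_k^2\Delta_2z^k$, increase $k$ and repeat.

The *one-step method* is Algorithm 1 with Step 2 replaced by $\Delta_2z^k=0$. For either method, $K$ denotes the stopping index. We speak of a Step 3 or Step 4 iteration according to where $\beta_k$ is chosen, and we use the notation $D_k$ in both cases. Arithmetic is exact, and implied constants depend only on the parameters in the Initial Step.

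**Remark 1.** Theorem 4 of [5] asserts convergence to a solution under Assumption 1 alone. Some feasibility hypothesis is needed, since $G(x,s)=s+1$ satisfies Assumption 1. We do not use that theorem.

We drop the index $k$ when possible. A bar marks values at $\bar z$, and a superscript $+$ marks values at $z^+=\bar z+\Delta_2z$. Both points have smoothing parameter $\zeta\varepsilon$ and satisfy $G=0$. Consequently, with $G^k=G(x^k,s^k,y^k)$,

$$\varepsilon_{k+1}=[1-\beta_k(1-\zeta_k)]\varepsilon_k,\qquad G^{k+1}=(1-\beta_k)G^k. \tag{5}$$

By (2), the remaining equations of Step 1 have the two equivalent forms

$$v\Delta_1x+u\Delta_1s=r\theta-(1-\zeta)\varepsilon,\qquad v\bar x+u\bar s=2w+(1+\zeta)\varepsilon. \tag{6}$$

Those of Step 2 have the two equivalent forms

$$v\Delta_2x+u\Delta_2s=r\bar\theta,\qquad v\Delta_2x+us^+=r\bar v-s\bar s. \tag{7}$$

Put $\nu=(1-\zeta)\varepsilon/r$ and $\psi=(v\Delta_2x+u\Delta_2s)/r$, so that $\psi=0$ for the one-step method. Lemma 1 and (6) give

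$$\|\psi\|\le3D,\qquad \|\nu\|\le\|\theta\|+3\|\Delta_1z\|\le4D,\qquad \nu_i\le\min\{u_i,v_i,\sqrt\varepsilon\}. \tag{8}$$

The next estimates hold uniformly as $\varepsilon\to0$.

**Lemma 2.** *For either method and $\beta\in[0,1]$, let $\theta'$ be the value of $\theta$ at $z'=z+\beta\Delta_1z+\beta^2\Delta_2z$. Then*

$$\|M(z')\|^2\le[1-2(1-\gamma)\beta]\|M(z)\|^2+707\beta^2D^2, \tag{9}$$

$$\theta'\ge(1-\beta)\theta-\beta^2(\psi+\nu). \tag{10}$$

**Proof of Lemma 2.** Fix a coordinate and suppress its index. Put

$$q=\|(x'-x,s'-s)\|,\qquad \ell=\frac{x(x'-x)+s(s'-s)+\varepsilon'-\varepsilon}{r},\qquad \omega=q+\beta\nu.$$

Then $|\ell|\le\omega$ and $r'^2=r^2+2r\ell+q^2$. Hence $r^2-2r\omega\le r'^2\le(r+\omega)^2$, which gives $|r'-r|\le2\omega$ and $|\theta'-\theta|\le4\omega$. The Newton equations give

$$\theta'=(1-\beta)\theta-\beta^2\psi+E,\qquad E=r'-r-\ell=\frac{q^2-(r'-r)^2}{2r}.$$

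Since $|\theta|\le3r$, we have $|\theta E|\le6\omega^2$. Therefore

$$\theta'^2\le(1-2\beta)\theta^2+2\beta^2|\theta\psi|+28\omega^2.$$

By (8), the vector $\omega$ has norm at most $\beta(4\|\Delta_1z\|+\|\Delta_2z\|+\|\theta\|)\le5\beta D$. Summing over the coordinates, and treating the components $\varepsilon$ and $G$ as in (5), proves (9).

For (10), put $a=\sqrt{2w+2\varepsilon}$ and $a'=\sqrt{2w+2\varepsilon'}$. The inequality $rr'\ge xx'+ss'+aa'$ yields

$$E\ge-\frac{(a'-a)^2}{2r}\ge-\frac{(\varepsilon'-\varepsilon)^2}{\varepsilon r}\ge-\beta^2\nu.\qquad\square$$

**Lemma 3.** *There are constants $\sigma_0,\sigma>0$ such that, for either method,*

$$\beta_k\ge\sigma_0\frac{\|M(z^k)\|^2}{D_k^2},\qquad \|M(z^{k+1})\|^2\le(1+\xi_k-\sigma\beta_k)\|M(z^k)\|^2. \tag{11}$$

*Moreover, $\|M(z^k)\|\le2^{O(L)}$, and*

$$\sum_{j<K}\beta_j=O(L),\qquad \sum_{j\ge k,\ \text{Step 4}}\beta_j^2D_j^2=O(\|M(z^k)\|^2). \tag{12}$$

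**Proof of Lemma 3.** By (9), test (4) accepts every $\beta\le(1-\gamma)\|M\|^2/(354D^2)$. So we may take $\sigma_0=l(1-\gamma)/354$. The bound is trivial when $\beta_k=1$, because $D\ge\|M\|$.

In a Step 4 iteration, the last term of (4) is thus at least $\eta\sigma_0\beta_k\|M\|^2$ in absolute value. This proves (11) with $\sigma=\min\{\eta\sigma_0,1-c^2\}$. It follows that

$$\|M(z^k)\|^2\le\exp\Big(\xi-\sigma\sum_{j<k}\beta_j\Big)\|M(z^0)\|^2.$$

Since $\|M(z^0)\|\le2^{O(L)}$, and $\|M(z^k)\|>\delta$ for $k<K$, we obtain the bound on $\|M(z^k)\|$ and the first sum in (12). The second sum follows by telescoping (4), since Step 3 iterations decrease the residual. □

## 4. Complexity Properties

### 4.1. An Upper Bound for the Two-Step Method

By Lemma 3, it suffices to bound $D_k$. We first bound it in terms of $R_k$ and $\varepsilon_k$.

**Lemma 4.** *For either method, $D_k\le(2^LR_k/\varepsilon_k)^{O(1)}$.*

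**Proof of Lemma 4.** By (3), $\|d\|\le(R/\varepsilon)\|vd_x+ud_s\|$ on $\mathcal N$. Applying this to $(\bar x-x^\circ,\bar s-s^\circ)$ and using (6) gives $\|(\bar x,\bar s)\|\le2^{O(L)}R^2/\varepsilon$. A bound of the same form follows for $\bar\theta$. Now apply the inequality to $(\Delta_2x,\Delta_2s)$ and use (7). The $y$-parts are bounded by (F1). □

Call iteration $j$ *regular* if $\beta_jD_j\le\tau/14$. For the one-step method, also call it regular if $\beta_j\le1/2$ or $\varepsilon_j\le\tau^2/4$.

**Lemma 5.** *Suppose that the nonregular iterations $j<k$ consist of $n_3$ Step 3 iterations and $n_4$ Step 4 iterations. Let $\Gamma\ge0$ bound $\ln(1/\varepsilon_{j+1})$ for each of them. Then*

$$\ln R_k\le2^{O(n_3+1)}(n_4+1)(L+\Gamma).$$

**Proof of Lemma 5.** Let $\pi_j$ be the largest $t\le1$ for which some $(\hat x,\hat s,\hat y)$ satisfies

$$G(\hat x,\hat s,\hat y)=G^j,\qquad \hat u:=\hat x+\theta^j\ge t,\qquad \hat v:=\hat s+\theta^j\ge t.$$

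We claim that

$$\varepsilon_j/R_j\le\pi_j\le2^{O(L)}/R_j. \tag{13}$$

For the lower bound, take the iterate itself and use $uv\ge\varepsilon$. For the upper bound, choose by (F1) a maximizer of norm at most $2^{O(L)}$. Assumption 1 gives $\langle u-\hat u,v-\hat v\rangle\ge0$. Hence, by (2),

$$\pi_j\sum_i(u_i+v_i)\le\langle u,\hat v\rangle+\langle\hat u,v\rangle\le\langle u,v\rangle+\langle\hat u,\hat v\rangle\le2^{O(L)}.$$

Next we show that a regular iteration satisfies

$$\pi_{j+1}\ge\min\{\pi_j,\tau/2\}. \tag{14}$$

Suppose that $\beta D\le\tau/14$, or that the method is the one-step method and $\varepsilon\le\tau^2/4$. Then (8) and (10) give $\theta^{j+1}\ge(1-\beta)\theta^j-\beta\tau/2$. The point

$$(1-\beta)(\hat x,\hat s,\hat y)+\beta(x^\circ,s^\circ,y^\circ)$$

has $G$-value $G^{j+1}$, and it shows that $\pi_{j+1}\ge(1-\beta)\pi_j+\beta\tau/2$.

In the remaining case, $\psi=0$ and $\beta\le1/2$. We use instead the point

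$$(1-\beta-\beta^2)(\hat x,\hat s,\hat y)+\beta^2(x^j,s^j,y^j)+\beta(x^\circ,s^\circ,y^\circ).$$

Since $\nu\le u$ and $\nu\le v$, inequality (10) gives

$$\pi_{j+1}\ge(1-\beta-\beta^2)\pi_j+\beta\tau\ge(1-2\beta)\pi_j+2\beta(\tau/2).$$

This proves (14).

Put $\Lambda_j=-\ln\min\{\pi_j,\tau/2\}$. Then $\Lambda_0=O(L)$, and regular iterations do not increase $\Lambda_j$. By (13) and (F3),

$$\ln R_j\le\Lambda_j+O(L),\qquad \Lambda_{j+1}\le\ln R_{j+1}+\ln(1/\varepsilon_{j+1})+O(L).$$

Also $R_{j+1}\le R_j+2\beta_jD_j+2^{O(L)}$. A nonregular Step 4 iteration has $\beta_jD_j\le2^{O(L)}$ by (12), so $\Lambda_{j+1}\le\Lambda_j+O(L+\Gamma)$. A nonregular Step 3 iteration has $\Lambda_{j+1}=O(\Lambda_j+L+\Gamma)$ by Lemma 4. Iterating these two bounds proves the lemma. □

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 stops within $2^{2^{O(L)}}$ iterations.*

**Proof of Theorem 1.** If $\beta_k<1$, then $\beta_k\le l$, and (5) gives

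$$\varepsilon_{k+1}\ge\exp\big(-\beta_k/(1-l)\big)\,\varepsilon_k. \tag{15}$$

If $\beta_k=1$, then $\gamma\varepsilon_k^3\le\varepsilon_{k+1}\le\varepsilon_k^2$. In either case, $\ln(1/(\gamma\varepsilon_k))$ grows by a factor of at most $\exp(O(\beta_k))$. By (12), $\ln(1/\varepsilon_k)\le2^{O(L)}$ throughout the run.

By (12) and (F3), there are $O(L)$ Step 3 iterations and at most $2^{O(L)}$ nonregular Step 4 iterations. Lemma 5 gives $\ln R_k\le2^{O(L)}$. Lemma 4 and (11) now give $\beta_k\ge\exp(-2^{O(L)})$ for $k<K$. The result follows from $\sum_{k<K}\beta_k=O(L)$. □

### 4.2. An Upper Bound for the One-Step Method

Once $G=0$, the first Newton direction can be bounded independently of $\varepsilon$. As in the interior-point analysis of Ye and Anstreicher [15], we identify its possibly large coordinates as the solution of a weighted least squares problem.

We use the following form of Dikin's theorem [16]. Let $W\subseteq\mathbb R^p$ be a subspace and $\Omega$ a positive diagonal matrix. The projection of $g$ onto $W$ in the inner product $\langle\cdot,\Omega\,\cdot\rangle$ is a convex combination of *basic* vectors. A basic vector is one that is the unique element of $W$ agreeing with $g$ on some set of coordinates.

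**Lemma 6.** *If $G^k=0$, then $\|\Delta_1z^k\|\le2^{O(L)}R_k^2$.*

**Proof of Lemma 6.** Here $(\Delta_1x,\Delta_1s)\in\mathcal N$. By (2), (3) and (6),

$$\sum_i\Big(\frac{v_i}{u_i}(\Delta_1x_i)^2+\frac{u_i}{v_i}(\Delta_1s_i)^2\Big)\le\sum_i\frac{(r_i|\theta_i|+\varepsilon)^2}{\varepsilon+\theta_i^2/2}=O(nR^2). \tag{16}$$

Let $\alpha=2^{-C_1L}/R$, with $C_1$ a large constant, and define the disjoint sets

$$I=\{i:v_i\le\alpha^2u_i\},\qquad J=\{i:u_i\le\alpha^2v_i\}.$$

Call the coordinates $x_i$ with $i\in I$, and $s_i$ with $i\in J$, *loose*. By (16), all other coordinates of $(\bar x,\bar s)$ have absolute value at most $2^{O(L)}R^2$.

Let $W$ consist of the vectors in $\mathcal N$ supported on the loose coordinates. The form $\langle d_x,d_s\rangle$ is positive semidefinite on $\mathcal N$ and vanishes on $W$. Hence, for $d\in W$, the function

$$f_d(x,s)=\langle d_x,s\rangle+\langle d_s,x\rangle$$

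vanishes on $\mathcal N$, and so it is constant on $\{G=0\}$. For the integer spanning vectors in (F2), this constant is either zero or at least $2^{-O(L)}$ in absolute value. The constants in (F2) do not depend on $I$, $J$ or $C_1$.

At the current iterate, $s_i^2\le2r_iv_i\le8\alpha^2R^2$ for $i\in I$. The same bound holds for $x_i^2$ when $i\in J$. If $C_1$ is large enough, the constant must therefore be zero. Thus $f_d(\bar x,\bar s)=0$ for every $d\in W$.

By (2) and (6), there are numbers $h_i\in[0,2R]$ with

$$\bar s_i=\frac{v_i}{u_i}(h_i-\bar x_i)\quad(i\in I),\qquad \bar x_i=\frac{u_i}{v_i}(h_i-\bar s_i)\quad(i\in J).$$

Let $a$ be the loose part of $(\bar x,\bar s)$. We have shown that $\langle d,\Omega(h-a)\rangle=0$ on $W$ for a positive diagonal matrix $\Omega$.

By (F1), the equation $G=0$ has a solution of norm at most $2^{O(L)}R^2$ that agrees with $(\bar x,\bar s)$ outside the loose coordinates. Let $\tilde a$ be its loose part. Then $a-\tilde a\in W$, so $a-\tilde a$ is the weighted projection of $h-\tilde a$ onto $W$. By (F1), each basic vector has norm at most $2^{O(L)}\|h-\tilde a\|$. Dikin's theorem gives $\|a\|\le2^{O(L)}R^2$, and (F1) bounds the $y$-part. □

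**Theorem 2.** *Under Assumptions 1 and 2, the one-step method stops within $2^{L^{O(1)}}$ iterations.*

**Proof of Theorem 2.** A nonregular iteration has $\beta_j>1/2$ and $\varepsilon_j>\tau^2/4$. Thus $n_4=O(L)$ by (12). We may take $\Gamma=O(L)$, because $\varepsilon_{j+1}\ge\gamma\varepsilon_j^3$. Every Step 3 iteration has $\varepsilon_{j+1}\le\varepsilon_j^2$, so $n_3=O(\ln L)$. Lemma 5 gives $\ln R_k\le L^{O(1)}$.

If no iteration before $k$ had step length $1$, then $\varepsilon_k\ge2^{-O(L)}$ by (12) and (15), and we apply Lemma 4. Otherwise $G^k=0$, and we apply Lemma 6. In both cases $D_k\le2^{L^{O(1)}}$. Now (11) and (12) finish the proof. □

## 5. Worst-Case Examples

Lemma 6 has no counterpart for the second direction. In the next example, $N$ full steps reduce the residual only linearly, while the Jacobian becomes doubly exponentially close to singular. The point $\bar z$ then leaves the positive orthant, the second direction becomes huge, and (4) allows almost no movement.

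In this section, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform over the points and iterations considered.

**Example 1.** *Let $T=10^{N+1}$, $n=3$ and $m=1$. Take*

$$G=(x_1+x_2+x_3-T,\ s_1-y,\ s_2-y,\ s_3-y),\qquad w=(T,0,0).$$

*Start from $s^0=0$, $y^0=0$ and*

$$x_1^0=6\cdot4^N,\qquad x_2^0=\frac{T-x_1^0}{2}+2^N,\qquad x_3^0=\frac{T-x_1^0}{2}-2^N.$$

Assumptions 1 and 2 hold, with $\langle d_x,d_s\rangle=0$ on $\mathcal N$. The unique solution is $x=(T,0,0)$, $s=(1,1,1)$, $y=1$. It is strictly complementary, so $M$ is smooth near it. There $u_2=u_3=0$ and $u_1,v_2,v_3>0$, which implies that $M'$ is nonsingular. Thus the hypotheses of the local convergence theorem [5, Theorem 5] are satisfied.

All iterates satisfy $G=0$. For such a point, write

$$t=\frac{x_1}{T},\qquad d=\frac{x_2-x_3}{T},\qquad e=\varepsilon+\frac{y^2}{2},$$

$$\varphi=\frac{1-2t}{1-t},\qquad \kappa=\frac{(1+\zeta)\varepsilon}{e}\le1+\zeta,\qquad \kappa'=\frac{\zeta\varepsilon}{e}\le\zeta.$$

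Initially $t_0=\frac35(\frac25)^N$, $d_0=5^{-N-1}$ and $e_0=\varepsilon_0$. Let $\mathcal U$ be the set of points with $G=0$, $\varepsilon>0$ and

$$t_0/2\le t\le2/3,\qquad 9^{-N}\le d\le(3/5)^N,\qquad e\le1.$$

Put $h=(5/8)^N$. On $\mathcal U$ we have $1/(Tt^2)=O(h)$, $d=o(1)$ and $1/T=o(d)$.

**Lemma 7.** *Let $z\in\mathcal U$ and let $N$ be large.*

1. *We have $\bar t=2t(1+O(h))$, $\bar y=O(e/T)$, $\bar x=O(T)$ and $\bar d=(2\varphi-\kappa+o(1))d$.*
2. *If $t\le1/4$, then $t^+=\frac52t(1+O(h))$, $y^+=O(e/T)$ and $d^+=(F+o(1))d$, where*
$$F=(2\varphi-\kappa)(1-\kappa'/\varphi^2)-(1-\varphi).$$
3. *If $t\ge11/20$, then $\|\Delta_2x\|\ge T^2/e$ and $\|M(z^+)\|\ge T^2/(4e)$.*

**Proof of Lemma 7.** Since $r_i^2=x_i^2+2w_i+2e$, we have

$$r_1,u_1=x_1(1+O(h)),\qquad v_1=\frac{1+O(h)}{t}, \tag{17}$$

$$r_i,u_i=x_i(1+O(1/T)),\qquad v_i=\frac{e}{x_i}(1+O(1/T))\quad(i=2,3). \tag{18}$$

For $i=2,3$, put $p_i=x_i/T$. Their mean is $p=(1-t)/2\ge1/6$.

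*Part 1.* Write $\bar y=e\lambda/T$. The second form of (6) gives

$$\bar t=2t(1+O(h))+O\Big(\frac{t^2|\lambda|}{T}\Big),\qquad \bar p_i=\kappa p_i-\lambda p_i^2+O\Big(\frac{1+|\lambda|}{T}\Big).$$

These three numbers sum to $1$. Hence $\lambda=O(1)$, $\lambda p=\kappa-\varphi+o(1)$ and $\bar p_i=\varphi p+o(1)$. Subtraction gives $\bar d=(\kappa-2\lambda p)d+O(1/T)$, which proves Part 1.

*Part 2.* Now $\varphi\ge2/3$, so the $\bar p_i$ are positive and bounded away from zero. Thus (17) and (18) also hold at $\bar z$, with $\bar e=e(\kappa'+O(T^{-2}))$. Moreover, $y\bar y=O(e/T)$.

Write $y^+=e\lambda'/T$ and $g_i=\kappa'/\bar p_i-\lambda'$. Dividing the second form of (7) by $Tv_i$ gives

$$t^+-\bar t=\frac t2(1+O(h))+O\Big(\frac{t^2|\lambda'|}{T}\Big),\qquad p_i^+-\bar p_i=p_i^2g_i+O\Big(\frac{1+|\lambda'|}{T}\Big).$$

These three increments sum to zero. Hence $\lambda'=O(1)$ and

$$2pg_i=-\frac{t}{2p}+o(1)=-(1-\varphi)+o(1).$$

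Subtraction now gives

$$d^+-\bar d=2pg_2d-\frac{\kappa'p_3^2}{\bar p_2\bar p_3}\bar d+O(1/T)=-(1-\varphi)d-\frac{\kappa'}{\varphi^2}\bar d+o(d),$$

which proves Part 2.

*Part 3.* Here $\varphi\le-2/9$. By Part 1, $\bar x_2,\bar x_3<0$ and $|\bar d|\ge d/3$. The function $a\mapsto\sqrt{a^2+2\bar e}-a-\bar y$ has derivative at most $-1$ for $a<0$. Therefore

$$|\bar\theta_2-\bar\theta_3|\ge Td/3\to\infty.$$

Since $\bar\theta_i=O(T)$, the first form of (7) gives

$$\frac{v_i}{u_i}\Delta_2x_i+\Delta_2y=\bar\theta_i+O(1)\quad(i=2,3).$$

Subtract these equations and use $v_i/u_i=O(e/T^2)$. It follows that $\|\Delta_2x\|\ge T^2/e$ for large $N$.

The three entries of $\Delta_2x$ sum to zero, so one of them is at most $-T^2/(3e)$. For this index, $\theta_i^+>-x_i^+\ge T^2/(4e)$, because $u_i^+>0$ and $\bar x=O(T)$. □

Put $e_*=\varepsilon_0^{(2/3)2^N}$.

**Lemma 8.** *In Example 1, take $N$ full steps $z^{k+1}=(z^k)^+$. For large $N$ and $0\le k\le N$, we have $z^k\in\mathcal U$ and*

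$$t_k=\tfrac35\big(\tfrac25\big)^{N-k}(1+o(1)),\qquad 8^{-N}\le d_k\le2^{-N},\qquad y^k=O(1/T).$$

*Moreover, $e_N\le e_*$, and both $\theta_1^k$ and $\|M(z^k)\|$ equal $(1+o(1))/t_k$.*

**Proof of Lemma 8.** We use induction on $k$. For $k<N$ we have $t_k\le6/25+o(1)<1/4$, so Part 2 of Lemma 7 applies. It gives the estimate for $y^k$, and also that for $t_k$ because $(1+O(h))^N=1+o(1)$.

Since $\zeta_k\le\varepsilon_k\le e_k$,

$$e_{k+1}\le(1+O(T^{-2}))e_k^2\le\varepsilon_0^{-1/3}e_k^2.$$

Hence $e_k\le\varepsilon_0^{(2/3)2^k}$.

It remains to control $d_k$. If $k\le N/2$, then $\varphi=1-o(1)$, and so

$$(1-\gamma)^2-o(1)\le F\le2+o(1).$$

If $N/2<k<N$, then $\zeta_k=o(1)$ and $\varphi\ge13/19-o(1)$. In this range $F=3\varphi-1-\kappa+o(1)$, and so

$$1/19-o(1)\le F\le2+o(1).$$

Thus every ratio $d_{k+1}/d_k$ lies between a positive constant and $2.1$. Furthermore, $F\ge0.9$ whenever $\zeta_k+t_k$ is below a sufficiently small absolute constant. This excludes only $O(1)$ indices, since $\zeta_k\le\varepsilon_0^{2^k}$ and $t_k\le(2/5)^{N-k}$. For a constant $c_1>0$ and large $N$, it follows that

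$$8^{-N}\le c_1(0.8)^N5^{-N}\le d_{k+1}\le(2.1)^N5^{-N}\le2^{-N}.$$

This closes the induction. The residual estimates follow from $\theta_i=v_i-y$, (17), (18) and $\varepsilon_kt_k=o(1)$. □

The next lemma allows extra variables, which are needed when $c\le2/5$.

**Lemma 9.** *Apply Algorithm 1 to Example 1, possibly with an independent WLCP appended. Suppose that the first $N$ step lengths equal $1$ and that $\|M(z^N)\|\le2^{O(N)}$. Then, for large $N$,*

$$\|M(z^k)\|>1\quad\text{and}\quad x_1^k<2T/3\qquad\text{for all }k\le\varepsilon_0^{-2^N}. \tag{19}$$

**Proof of Lemma 9.** By (6) and (7), the directions in the variables of Example 1 do not depend on the appended variables. Lemma 8 therefore covers $k\le N$. We prove by induction that

$$\max_{i\le3}|x_i^k-x_i^N|\le1,\qquad |y^k-y^N|\le e_*^{1/2}\qquad(N\le k\le N+e_*^{-3/2}). \tag{20}$$

Suppose that (20) holds at the indices $N\le j<k$. At these indices, the variables of Example 1 lie in $\mathcal U$, with $t_j=3/5+o(1)$ and $e_j\le3e_*$. By Part 3 of Lemma 7, both $\|\Delta_2z^j\|$ and the residual of the full step are at least $1/e_*$. The current residual is at most $2^{O(N)}$ by (11), so Step 3 fails.

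Summing over $N\le j<k$, we obtain $\sum\beta_j^2\|\Delta_2z^j\|^2\le2^{O(N)}$ from (12). Consequently,

$$\sum\beta_j^2\|\Delta_2z^j\|\le2^{O(N)}e_*,\qquad \sum\beta_j\le e_*^{-3/4}\Big(\sum\beta_j^2\Big)^{1/2}\le2^{O(N)}e_*^{1/4}.$$

By Part 1 of Lemma 7, $\Delta_1x_i^j=O(T)$ for $i\le3$, and $\Delta_1y^j=O(e_*^{1/2})$. Hence

$$|x_i^k-x_i^N|\le2^{O(N)}e_*^{1/4},\qquad |y^k-y^N|\le2^{O(N)}e_*^{3/4}.$$

Since $2^{O(N)}e_*^{1/4}\to0$, this proves (20).

Throughout this range, $t_k=3/5+o(1)$, and $\theta_1^k=5/3+o(1)$ by (17). Finally, $e_*^{-3/2}=\varepsilon_0^{-2^N}$. □

**Theorem 3.** *Fix any parameters with $c>2/5$. For all large $N$, Algorithm 1 on Example 1 satisfies (19). In particular, $K>\varepsilon_0^{-2^N}$ for every $\delta\le1$.*

**Proof of Theorem 3.** By Lemma 8, each of the first $N$ full steps multiplies the residual by $2/5+o(1)<c$. Step 3 accepts all of them, and Lemma 9 applies. □

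For smaller $c$, we append $N$ scalar problems. They are timed so that problem $k$ begins to converge rapidly at iteration $k$, and scaled so that its progress makes Step 3 succeed. Define

$$f(a)=\frac1a-1,\qquad g(a)=1-\frac{2(1-a)^3}{2-a},\qquad a_*=1-\frac c4.$$

Direct differentiation gives $0\le g'\le5/2$ on $[0,5/4]$, and $g$ is an increasing bijection of $[0,1]$. For $a\in(0,1]$ we have $1-g(a)\le(1-a)^2$. Therefore

$$a\le g(a)\le\tfrac52a,\qquad f(g(a))\le(1-a)f(a). \tag{21}$$

Powers of $g$ below denote iterates.

**Example 2.** *Let $B=\lceil50/c^2\rceil$, $S_j=B^{N-j}$ and $X=B_1^N$, where $B_1$ is a sufficiently large integer depending only on $c$. For $j=0,\dots,N-1$, append to Example 1 a pair $(\tilde x_j,\tilde s_j)$ with equation $\tilde s_j=S_j$ and weight $S_jX$. Start it at*

$$\tilde x_j^0=\lceil Xg^{-j}(a_*)\rceil,\qquad \tilde s_j^0=S_j.$$

Assumptions 1 and 2 still hold. The solution, in which $\tilde x_j=X$, remains unique, strictly complementary and nonsingular.

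**Theorem 4.** *Fix any parameters allowed in the Initial Step. For all large $N$, Algorithm 1 on Example 2 satisfies (19).*

**Proof of Theorem 4.** Consider an appended pair with $\tilde s=S\le B^N$ and $\tilde x=aX$, where $3^{-N}\le a\le5/4$. Write $\approx$ for equality up to an error of at most $2^{O(N)}/X$, where the implied constant does not depend on $B_1$.

From $r^2=a^2X^2+S^2+2SX+2\varepsilon$ we obtain, for large $B_1$,

$$r/X\approx a,\qquad u/X\approx a,\qquad v\approx S/a,\qquad \theta\approx Sf(a).$$

Equations (6) and (7) then give

$$\bar a\approx a(2-a),\qquad a^+\approx\bar a+a^2f(\bar a)\approx g(a).$$

The ideal values $a_{j,k}=g^{k-j}(a_*)$ lie in $[\frac34(\frac25)^N,1]$ by (21). Since $g$ is $5/2$-Lipschitz, induction shows that the first $N$ full steps follow these values up to errors $2^{O(N)}/X$, and stay in the stated interval. We choose $B_1$ so large that, for each $k\le N$, the appended part of $\theta^k$ is within distance $1$ of

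$$\Theta_k=\big(S_jf(a_{j,k})\big)_{0\le j<N}.$$

Fix $k<N$. The entry $j=k$ gives $\|\Theta_k\|\ge cS_k/4$. We bound the residual at time $k+1$ in three parts.

- For $j\le k$, we have $a_{j,k}\ge a_*$. By (21), these entries of $\Theta_{k+1}$ have norm at most $(c/4)\|\Theta_k\|$.
- For $j>k$, we have $f(a_{j,k+1})\le2(5/2)^{j-k-1}$. These entries sum to at most $4S_k/B$.
- By Lemma 8, the variables of Example 1 and $\varepsilon$ contribute at most $2(5/2)^{N-k-1}\le2S_k/B$.

Using $1\le S_k/B$ and $8/B\le3c^2/16$, we conclude that

$$\|M(z^{k+1})\|\le\frac c4\|\Theta_k\|+\frac{7S_k}{B}\le c(\|\Theta_k\|-1)\le c\|M(z^k)\|.$$

Thus Step 3 accepts the first $N$ full steps. Since $\|M(z^N)\|\le\|M(z^0)\|\le2^{O(N)}$, Lemma 9 applies. □

For fixed $\delta$, Example 1 has length $O(N)$ and Example 2 has length $O(N^2)$. Theorems 1–4 therefore give the main result.

**Corollary 1.** *Fix the parameters. Let $K_2(L)$ and $K_1(L)$ be the largest iteration counts of Algorithm 1 and of the one-step method, over inputs of length at most $L$ that satisfy Assumptions 1 and 2. Then*

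$$K_1(L)\le2^{L^{O(1)}},\qquad 2^{2^{\Omega(\sqrt L)}}\le K_2(L)\le2^{2^{O(L)}}.$$

*If $c>2/5$, then $K_2(L)=2^{2^{\Theta(L)}}$, even when $n=3$ and $m=1$.*

**Remark 2.** The doubly exponential count on Example 1 also disappears if the smoothing parameter is tied to the residual, following the idea of Qi, Sun and Zhou [17]. Replace $\zeta_k$ by

$$\zeta_k=\min\{\gamma,\ \|M(z^k)\|^{1+\varrho}/\varepsilon_k\}.$$

This preserves the inequality $\|\zeta_k\mu_k\|\le\|M(z^k)\|^{1+\varrho}$, through which $\zeta_k$ enters the local analysis of [5]. Lemmas 2–4 remain valid, since they use only $0<\zeta_k\le\gamma$.

A full step now gives $\varepsilon_{k+1}\ge\min\{\gamma\varepsilon_k,\delta^3\}$. By (12) and (15), $\varepsilon_k\ge2^{-O(L)}$, and hence $K\le(2^L\sup_kR_k)^{O(1)}$.

In Example 1, (11) gives $\|\theta^k\|^2=O(t_0^{-2})=o(T)$. The relations $x_i>-\theta_i$ and $\sum_ix_i=T$ then give $x=O(T)$. Some index has $u_i\ge T/4$. For that index, (2) gives $v_i=O(1)$, so $y=v_i-\theta_i=o(T)$. Thus $R_k=O(T)$ and $K\le(T/\delta)^{O(1)}$.

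## 6. Conclusions

On strictly feasible monotone WLCPs, the two-step method of Liu and Zhang always reaches a prescribed residual, but its worst-case iteration count is doubly exponential. For $c>2/5$ that count is $2^{2^{\Theta(L)}}$, and the lower bound holds on problems that satisfy all hypotheses of the local cubic convergence theorem. The second step is responsible, since deleting it gives a singly exponential bound on the same class.

The lower bounds use the smoothing rule and line search of [5], and we do not claim them for other two-step methods such as [4]. For $c\le2/5$, the growth of $\log\log K_2(L)$ between $\sqrt L$ and $L$ remains open.

## References

1. Potra, F.A. Weighted complementarity problems—a new paradigm for computing equilibria. *SIAM J. Optim.* **2012**, *22*, 1634–1654.
2. Zhang, J. A smoothing Newton algorithm for weighted linear complementarity problem. *Optim. Lett.* **2016**, *10*, 499–509.
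3. Tang, J.; Zhang, H. A nonmonotone smoothing Newton algorithm for weighted complementarity problem. *J. Optim. Theory Appl.* **2021**, *189*, 679–715.
4. Tang, J.; Zhou, J.; Zhang, H. An accelerated smoothing Newton method with cubic convergence for weighted complementarity problems. *J. Optim. Theory Appl.* **2023**, *196*, 641–665.
5. Liu, X.; Zhang, J. Strong convergence of a two-step modified Newton method for weighted complementarity problems. *Axioms* **2023**, *12*, 742.
6. Li, D.; Fukushima, M. A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. *SIAM J. Numer. Anal.* **1999**, *37*, 152–172.
7. Burke, J.; Xu, S. Complexity of a noninterior path-following method for the linear complementarity problem. *J. Optim. Theory Appl.* **2002**, *112*, 53–76.
8. Hotta, K.; Inaba, M.; Yoshise, A. A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems. *Comput. Optim. Appl.* **2000**, *17*, 183–201.
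9. Dai, Y.-H.; Diao, R.; Liu, X.-W.; Zhang, R.-J. Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. *arXiv* **2026**, arXiv:2604.04376.
10. Dussault, J.-P.; Frappier, M.; Gilbert, J.C. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO J. Comput. Optim.* **2019**, *7*, 359–380.
11. Allamigeon, X.; Benchimol, P.; Gaubert, S.; Joswig, M. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2018**, *2*, 140–178.
12. Wächter, A.; Biegler, L.T. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.* **2000**, *88*, 565–574.
13. Kanzow, C. Some noninterior continuation methods for linear complementarity problems. *SIAM J. Matrix Anal. Appl.* **1996**, *17*, 851–868.
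14. Schrijver, A. *Theory of Linear and Integer Programming*; Wiley: Chichester, UK, 1986.
15. Ye, Y.; Anstreicher, K. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Math. Program.* **1993**, *62*, 537–551.
16. Ben-Tal, A.; Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **1990**, *139*, 165–170.
17. Qi, L.; Sun, D.; Zhou, G. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Math. Program.* **2000**, *87*, 1–35.
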